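# A Converse to the Lyapunov Bound for Hopfield Parameter Estimators with Exact Data and Spare Constant Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Silva's projector-based Hopfield estimator, with slack neurons for parameter bounds and an optional compensation neuron, when the data are exact and the regressor is unrestricted. A Lyapunov argument confines every trajectory to an envelope that depends on the parameter drift but not on the neuron gain or the constraint weight.

We prove a converse. Suppose that there are $n\ge 2d+4$ unknowns, that all but the first $d$ are constant, and that $d$ of the constants each avoid one exceptional value. Then every continuous map of the first $d$ estimates that respects the envelope is approximated by the flow of the network, uniformly on compact sets. One piecewise constant scalar regressor, depending on the map, the set and the tolerance, serves for all large gains. The converse fails when $n<3d/2$.

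Under the same hypotheses, no data-independent metric makes the estimator nonexpansive, even for constant parameters. Any nonconstant periodic drift, however small, admits a persistently exciting periodic regressor that makes the estimator chaotic at all large gains.

## I. Introduction and Background

### A. Problem setting and motivation

Silva [1] estimates a drifting parameter vector from linear measurements with a Hopfield neural network (HNN). The weights come from two orthogonal projectors, one for the regressor and one for the constraints. Slack neurons represent inequalities, and a compensation neuron can absorb a measurement bias. The stability theorems of [1] assert contraction towards the true parameter and an ultimate error bound, both improving as the neuron gain grows.

Those theorems are stated for a reduced equation, in which the constraint projector is replaced by its parameter block. If every parameter has an upper and a lower bound, as in the experiments of [1], that block is $\frac23I$. The identifiability hypothesis [1, Assumption 3] then holds for *every* regressor. The network itself gains no curvature from the bounds, because its slack neurons move with the estimates; see (2) below.

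We therefore ask what can be guaranteed about the network when the regressor is unrestricted. One might hope for an error bound that improves with the gain, or for a relation between two estimators fed the same data. With a linear activation there is a strong relation, since the flow is affine and nonexpansive. For the Hopfield activation, and with enough constant parameters, we determine exactly which maps of the remaining estimates the flow can approximate.

### B. Hopfield estimators and related dynamics

Atencia, Joya and Sandoval [3] and Alonso, Mendonça and Rocha [4] proved convergence and robustness results for least-squares Hopfield estimators. A sequel to [1] proves descent for frozen weights without a rank condition [2]. Our Lyapunov function is the Bregman-type function used in this literature. Contraction of Hopfield networks with constant symmetric weights is studied in [5]. That high gain can slow down a linear gradient estimator is well understood [6].

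The estimator is a mirror flow, and mirror descent can be exponentially sensitive to its initialisation [7]. Chaos or arbitrary dynamics are known for purpose-built periodically forced systems [8], for replicator dynamics in general matrix games [9], and for gradient descent with large steps [10]. In our setting time is continuous, the weights are symmetric and semidefinite, and every measurement is exact. The conclusion is also different: it is a necessary and sufficient condition on the flow map.

The proof borrows three ideas. The high-gain limit consists of Bregman projections [11]. Many slightly rotated projections act almost without loss, as in the quantum Zeno effect [12]. Lie brackets produce polynomial dependence on a frozen variable, as in ensemble control [13], [14].

### C. Contributions

All results concern exact data and bounds on individual parameters.

1. *Envelope.* Theorem 1 bounds the error by the solution of a scalar differential equation, for all regressors and gains. This is the routine direction.
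2. *Converse.* Theorem 2 is the main result. With $n\ge2d+4$ unknowns, of which all but $d$ are constant and $d$ of the constants are nondegenerate, the envelope is the only restriction on the map of the first $d$ estimates. One common regressor can steer each initial state as if it had a regressor of its own.
3. *Number of unknowns.* Proposition 1 shows that $2d+4$ cannot be replaced by a number below $3d/2$.
4. *Consequences.* Under the hypotheses of Theorem 2, Corollary 1 rules out data-independent incremental Lyapunov functions. Corollary 2 obtains arbitrary period maps, and chaos, from any nonconstant periodic drift at high gain.

### D. Paper organization

Section II identifies the high-gain limit. Section III proves the bound and its converse. Section IV draws the consequences, and Section V discusses limitations.

## II. Mapping the Estimator onto Bregman Projections

### A. The network

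Fix the output scale $\alpha$ of [1]. Let $\theta(t)\in\mathbb R^n$ list the unknowns, divided by $\alpha$. If there is a compensation neuron, the last unknown is a constant measurement bias and $W$ is the augmented regressor. The data are $W(t)$ and $W(t)\theta(t)$.

Each bound on a parameter contributes one slack neuron and one row of $Ay=a$. Here $A=[A_\theta\ \ {-I}]$, and each row of $A_\theta$ is plus or minus a coordinate vector. There may be no bounds at all. In the variables $x=\beta u/2$ and $y=v/\alpha=\tanh x$, with gain $\kappa=\alpha\beta/2$, the network [1, (6)–(9)] is

$$
\dot x=-\kappa\,\Pi(t)\bigl(\tanh x-y^*(t)\bigr),\qquad \Pi=\operatorname{blkdiag}(P_{W(t)},0)+\eta P_A. \tag{1}
$$

The matrices $P_W$ and $P_A$ project onto the row spaces of $W$ and $A$, the constraint weight is $\eta>0$, and $y^*=(\theta,\ A_\theta\theta-a)$. We write $\Phi$ for the flow map of (1) from time $0$ to time $T$.

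**Assumption 1 (Admissible drift).** The path $\theta$ is $C^1$ on $[0,T]$, and every entry of $y^*(t)$ lies in $(-1,1)$.

This assumption is in force throughout. A *scalar regressor* is a single row $W=w^\top$ with $w_n=1$. It is admissible with or without a compensation neuron. Coordinate vectors are written $\mathbf 1_i$.

### B. Eliminating the slack neurons

Put $N=\left[\begin{smallmatrix}I\\A_\theta\end{smallmatrix}\right]$ and $X=N^\top x$. The range of $N$ is $\ker A$, so

$$
\dot X=-\kappa P_W(y_\theta-\theta), \tag{2}
$$

where $y_\theta$ consists of the first $n$ outputs. Define

$$
\phi_i(s)=\operatorname{artanh}s+\sum_{j:\,(A_\theta)_{ji}\ne0}(A_\theta)_{ji}\operatorname{artanh}\bigl((A_\theta)_{ji}s-a_j\bigr)
$$

on the open interval $J_i\ni\theta_i(t)$ where all terms are defined. It is a diffeomorphism onto $\mathbb R$. Its derivative is strictly convex and at least $1$. Let $f_i=\phi_i^{-1}$, so that $0<f_i'\le1$.

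Let $\iota(X)$ be the network state with outputs $(f(X),A_\theta f(X)-a)$. Then $N^\top\iota(X)=X$. Set $x^*=\operatorname{artanh}y^*$ and $X^*=N^\top x^*=\phi(\theta)$, and define

$$
\mathcal V_t(x)=\sum_k\int_{x_k^*}^{x_k}(\tanh s-y_k^*)\,ds,\qquad V_t(X)=\sum_{i=1}^n\int_{X_i^*}^{X_i}(f_i(s)-\theta_i)\,ds .
$$

Both functions are strictly convex. Uniformly in $t$, they grow quadratically near their zeros and at least linearly at infinity. Moreover,

$$
V_t(X)=\mathcal V_t(\iota(X))=\min\{\mathcal V_t(x):N^\top x=X\}. \tag{3}
$$

Indeed, $\nabla\mathcal V_t(\iota(X))=N(f(X)-\theta)$ is the Lagrange condition for the minimum. Since $N^\top D\iota=I$, it also gives $\nabla(\mathcal V_t\circ\iota)=\nabla V_t$, and both functions vanish at $X^*$.

As $\dot y^*=N\dot\theta$, differentiation along (1) gives

$$
\frac d{dt}\mathcal V_t(x)=-\kappa(y-y^*)^\top\Pi(y-y^*)-\dot\theta^\top(X-X^*). \tag{4}
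$$

In particular, $\frac d{dt}\mathcal V_t\le C(1+\mathcal V_t)$. Solutions starting in a compact set therefore stay, on $[0,T]$, in a compact set independent of $\kappa$, $\eta$ and $W$.

### C. The high-gain limit

For $w\ne0$, let $B_{w,t}(X)$ be the minimiser of $V_t$ on the line $X+\mathbb Rw$. It is the unique point of that line where $w^\top(f-\theta(t))=0$. In terms of the outputs, it is the Bregman projection onto the parameters consistent with the measurement. By the implicit function theorem it is smooth in $(w,\theta(t),X)$.

**Lemma 1 (High gain).** Let $W=w^\top$ be constant on $[t_0,t_1]$, with $t_0<t_1$, and fix $\eta>0$. As $\kappa\to\infty$, the flow over this interval converges to $\iota\circ B_{w,t_1}\circ N^\top$, uniformly on compact sets.

*Proof.* The range of $\Pi$ is $\{\Delta:N^\top\Delta\in\mathbb Rw\}$. Let $\hat x$ be the proposed limit. Then $\Delta=x(t)-\hat x$ stays in this range, and $\tanh\hat x-y^*(t_1)$ is orthogonal to it. Hence

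$$
\tfrac12\tfrac d{dt}\Delta^\top\Pi^+\Delta=-\kappa\Delta^\top(\tanh x-\tanh\hat x)+\kappa\Delta^\top\bigl(y^*(t)-y^*(t_1)\bigr).
$$

The slope of $\tanh$ is bounded below on the relevant compact set. So the norm $S=(\Delta^\top\Pi^+\Delta)^{1/2}$ satisfies $\dot S\le-c_1\kappa S+c_2\kappa(t_1-t)$, with $c_1,c_2>0$ independent of $\kappa$. Integration gives $S(t_1)=O(1/\kappa)$. ∎

## III. Tracking Analysis and Its Converse

### A. Global bound

For $\rho\ge0$ and $\zeta,\nu\in\mathbb R^n$, let

$$
Q(t,\rho,\zeta)=2\sum_i\zeta_i^2\int_0^1(1-s)f_i'(X_i^*+s\rho\zeta_i)\,ds,\qquad \sigma(t,\rho,\nu)=\max_{Q(t,\rho,\zeta)\le1}(-\nu^\top\zeta).
$$

By Taylor's formula, $Q=2\rho^{-2}V_t(X^*+\rho\zeta)$ for $\rho>0$. At $\rho=0$ we have $\sigma(t,0,\nu)^2=\sum_i\phi_i'(\theta_i)\nu_i^2$.

**Lemma 2 (Regularity).** We have $|\nu|\le\sigma(t,\rho,\nu)\le C(1+\rho)|\nu|$. For bounded $\rho$, the function $\sigma$ is Lipschitz in $(t,\rho)$ with constant $O(|\nu|)$.

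*Proof.* Since $f_i'\le1$, the feasible set contains the unit ball. Since $V_t(X^*+u)\ge c\min(|u|^2,|u|)$, it lies in a ball of radius $C(1+\rho)$.

On bounded sets $Q$ is Lipschitz in $(t,\rho)$. Changing $(t,\rho)$ by $\epsilon$ thus leaves $Q\le1+C\epsilon$ at a previously feasible $\zeta$. As $Q$ is convex in $\zeta$ and vanishes at $0$, the point $\zeta/(1+C\epsilon)$ is feasible after the change. ∎

The *envelope* $\rho(t;\rho_0)$ is the solution of

$$
\dot\rho=\sigma(t,\rho,\dot\theta(t)),\qquad\rho(0)=\rho_0\ge0. \tag{5}
$$

By Lemma 2 it exists on $[0,T]$ and is unique.

**Theorem 1 (Tracking envelope).** For all $\kappa,\eta>0$ and every measurable regressor, the quantity $R(t)=\sqrt{2\mathcal V_t(x(t))}$ satisfies

$$
|y(t)-y^*(t)|\le R(t)\le\rho(t;R(0)).
$$

*Proof.* The first inequality follows from $\tanh'\le1$. Where $R>0$, equation (3) shows that $\zeta=(X-X^*)/R$ satisfies $Q(t,R,\zeta)\le1$. Then (4) gives $\dot R\le\sigma(t,R,\dot\theta)$. Apply Gronwall's inequality to $R-\rho$ on any interval where it is positive. ∎

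**Remark 1 (One drifting parameter).** If only $\theta_1$ moves, and it is piecewise monotone, the envelope describes the following behaviour. The estimate stands still while the parameter moves away from it. At each reversal it jumps to the other end of its sublevel interval of $V_t$.

### B. Steering with a frozen parameter

**Assumption 2 (Spare constant parameters).** We have $d\ge1$ and $n\ge2d+4$. The unknowns $\theta_{d+1},\dots,\theta_n$ are constant, and $\phi_l''(\theta_l)\ne0$ for $d<l\le2d$.

Because $\phi_l'$ is strictly convex, the last condition excludes one value of each $\theta_l$. Some such condition is needed: without bounds and with $\theta\equiv0$, every flow map is odd.

The coordinates of $X$ play the following roles.

| Coordinates | Role |
|---|---|
| $\xi=(X_1,\dots,X_d)$ | the estimates to be steered |
| $z=(X_{d+1},\dots,X_{2d})$ | registers that store a small copy of the initial $\xi$ |
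| $X_o$, with $o=2d+1$ | receives surplus error |
| $X_b,X_c$, with $b=2d+2$, $c=2d+3$ | helpers for multiplication |
| $X_n$ | pivot, which may be the compensation neuron |

Any further coordinates are set to their true values at the start, and we omit them.

In this subsection, freeze $t$ and shift coordinates so that $X^*=0$. Write $V=V_t$, $B_w=B_{w,t}$ and $e_i=\partial_iV$. Each $e_i$ depends only on $X_i$, with $e_i(0)=0$ and $e_i'>0$.

A *product* is a finite composition of maps $B_w$ with $w_n=1$. Products do not increase $V$. A map on a subset of $\mathbb R^n$ is *available* if products approximate it uniformly on each compact subset. Limits of available maps are available. So are compositions: choose the outer product first, and use its continuity on $\mathbb R^n$ to choose the inner one.

The *reset* $B_{\mathbf 1_i}$ sets $X_i$ to $0$ and changes nothing else. It is available, being the limit of $B_{M\mathbf 1_i+\mathbf 1_n}$ as $M\to\infty$ when $i<n$.

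Let $\mathfrak g$ be the set of smooth vector fields $Y$ on $\{X_n=0\}$ such that $YV=0$ and the flow of $Y$ is available for all real times. These flows preserve the compact sublevel sets of $V$. The Trotter and commutator formulas converge uniformly there, so $\mathfrak g$ is a Lie algebra.

**Lemma 3 (Rotations).** For distinct $i,j<n$, the field $R_{ij}=e_i\partial_j-e_j\partial_i$ belongs to $\mathfrak g$.

*Proof.* Take a closed polygon $\gamma_0=0,\gamma_1,\dots,\gamma_K=0$ in $\mathbb R^{n-1}$. Starting from $(X',0)$, apply the projections with normals $w_k=(s\gamma_k,1)$, where $s$ is small. Put $e=(e_1,\dots,e_{n-1})(X')$.

Step $k$ adds $\lambda_kw_k$, with $\lambda_k=O(s)$, so $X'$ changes by $O(s^2)$. The equation defining the projection gives $X_n=-s\gamma_k^\top e/e_n'(0)+O(s^2)$ after that step. Since $\lambda_k$ is the increment of $X_n$,

$$
\lambda_k=-s(\gamma_k-\gamma_{k-1})^\top e/e_n'(0)+O(s^2).
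$$

The last step restores $X_n=0$. The whole loop is therefore

$$
X'\mapsto X'-\frac{s^2}{e_n'(0)}Me+O(s^3),\qquad M=\sum_k\gamma_k(\gamma_k-\gamma_{k-1})^\top,
$$

uniformly on compact sets. This is an Euler step. Repeating it and letting $s\to0$ makes the forward flow of $-Me$ available.

Now let the polygon approach a circle of unit area through $0$ in the $(i,j)$-plane. Then $M\to\oint\gamma\,d\gamma^\top=\pm(\mathbf 1_i\mathbf 1_j^\top-\mathbf 1_j\mathbf 1_i^\top)$. Thus $-Me\to\pm R_{ij}$, with the sign set by the orientation. ∎

The nonlinearity of the activation enters through the identity

$$
[R_{il},R_{lj}]=e_l'\,R_{ij}\qquad(i,j,l\text{ distinct}). \tag{6}
$$

It lets coordinate $l$ control the speed of a rotation in another plane. Put $q(z)=(e_l'(X_l))_{d<l\le2d}$, $\mathcal I=\{1,\dots,d,o\}$ and $\Sigma=\{X_b=X_c=X_n=0\}$.

**Lemma 4 (Controlled rotations).** For any polynomials $P_{ij}$, the flow on $\Sigma$ of

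$$
\sum_{i<j,\ i,j\in\mathcal I}P_{ij}(q(z))\,R_{ij} \tag{7}
$$

is available.

*Proof.* Define the *compression* of $Y\in\mathfrak g$ by restricting to $\Sigma$ and deleting the $b$ and $c$ components. Alternating short flows of $Y$ with resets of $X_b$ and $X_c$ is an Euler scheme for the compression, so its flow is available. Compression is linear. It thus suffices to obtain $P(q)R_{ij}$ for a monomial $P$.

Let $\Omega=R_{bc}$. By Lemma 3 and (6), $g\Omega\in\mathfrak g$ whenever $g$ is $1$ or a component of $q$. For a field $U=U^b\partial_b+U^c\partial_c$ whose coefficients depend only on $(z,X_b,X_c)$, put

$$
Y(U)=e_iU-(UV)\partial_i .
$$

Then $Y(\partial_b)=R_{ib}$. Since $\Omega V=0$, $\Omega e_i=0$ and $Ug=0$,

$$
[g\Omega,Y(U)]=Y(g[\Omega,U]).
$$

Write $P(q)$ as a product of $2k$ such factors $g$, inserting a factor $1$ if necessary. We obtain $Y(U)\in\mathfrak g$ for $U=P(q)\operatorname{ad}_\Omega^{2k}\partial_b$.

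The field $\Omega$ vanishes at $X_b=X_c=0$. There, $\operatorname{ad}_\Omega$ acts on the value of a field by $-D\Omega(0)$, whose square is $-\omega^2I$ with $\omega^2=e_b'(0)e_c'(0)>0$. Hence $U=(-\omega^2)^kP(q)\partial_b$ on $\Sigma$.

Apart from its $b$ and $c$ components, the bracket $[Y(U),R_{bj}]$ equals

$$
e_i\,(Ue_b)\,\partial_j-e_j\,\partial_b(UV)\,\partial_i .
$$

On $\Sigma$, both $Ue_b$ and $\partial_b(UV)$ equal $U^be_b'(0)$. The compression is therefore $(-\omega^2)^ke_b'(0)P(q)R_{ij}$. ∎

In the next lemma, $V(\xi)$ means $V$ with all other coordinates zero.

**Lemma 5 (Simultaneous steering).** Let $q$ be injective on a compact set $Z$. Let $\xi,\xi^+:Z\to\mathbb R^d$ be continuous, with $V(\xi^+(z))\le V(\xi(z))$. Then the map

$$
(\xi(z),z,0)\mapsto(\xi^+(z),z,0),\qquad z\in Z,
$$

is available.

*Proof.* Work in the $d+1$ coordinates $\mathcal I$, and let $E(z)=V(\xi(z))$. There is a unique continuous $\lambda(z)\ge0$ such that $(\xi^+(z),\lambda(z))$ has level $E(z)$. Where $E(z)>0$, consider the curve

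$$
(1-s)(\xi(z),0)+s(\xi^+(z),\lambda(z))+s(1-s)\mathbf 1_o,\qquad0\le s\le1 .
$$

Its endpoints are nonzero, and its last coordinate is positive for $0<s<1$. Project it radially onto the level set $E(z)$, obtaining $p(s,z)$. Both $p$ and $\dot p=\partial_sp$ are continuous. Since $e(p)^\top\dot p=0$,

$$
\dot p=\sum_{i<j}g_{ij}R_{ij}(p),\qquad g_{ij}(s,z)=\frac{e_i(p)\dot p_j-e_j(p)\dot p_i}{|e(p)|^2}.
$$

Multiply the $g_{ij}$ by a continuous cutoff that is $1$ for $E\ge\epsilon$ and $0$ for $E\le\epsilon/2$. They are now continuous on $[0,1]\times Z$.

By the Stone–Weierstrass theorem, they can be approximated uniformly by functions that are piecewise constant in $s$ and polynomial in $q(z)$. Lemma 4 supplies the corresponding flows. These leave $z$ fixed, so Gronwall's inequality gives convergence uniformly in $z$. Finally, reset $X_o$.

The resulting available map is the required one where $E\ge\epsilon$. Elsewhere, both the attained and the required value of $\xi$ have level below $\epsilon$. Let $\epsilon\to0$. ∎

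### C. The converse

Return to unshifted coordinates. Let $\pi(x)$ be the first $d$ entries of $N^\top x$, and put

$$
\hat\iota(\xi)=\iota(\xi,X_{d+1}^*,\dots,X_n^*),\qquad r_t(\xi)=\sqrt{2\mathcal V_t(\hat\iota(\xi))}.
$$

In the state $\hat\iota(\xi)$, the first $d$ estimates are $f_i(\xi_i)$ and the others are exact.

We will also use *truncation*. Let $\operatorname{tr}_t(\xi,\rho)$ be the point on the segment from $\pi(x^*(t))$ to $\xi$ at which $r_t=\min(r_t(\xi),\rho)$. It is continuous in $(\xi,\rho)$.

**Theorem 2 (The envelope is the only restriction).** Under Assumptions 1 and 2, the following are equivalent for a continuous map $G:\mathbb R^d\to\mathbb R^d$.

(i) For every $\xi$, we have $r_T(G(\xi))\le\rho(T;r_0(\xi))$.

(ii) For every $\xi$ and $\tau>0$, some gains and some measurable regressor give $|\Phi(\hat\iota(\xi))-\hat\iota(G(\xi))|<\tau$.

(iii) For every compact set $\mathcal C$ of network states and every $\tau>0$, there is one piecewise constant scalar regressor such that, for each $\eta>0$ and all sufficiently large $\kappa$,

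$$
\sup_{x\in\mathcal C}\bigl|\Phi(x)-\hat\iota(G(\pi x))\bigr|<\tau .
$$

The regressor in (iii) can be chosen so that its values span $\mathbb R^n$.

*Proof.* Statement (iii) contains (ii), and (ii) implies (i) by Theorem 1. Assume (i). We build a chain of maps, each available at a specified time.

*Step 1: store the initial state.* At time $0$, reset all coordinates after the first $d$. Then follow $\sum_{i\le d}R_{i,d+i}$ for a short time $s$. In shifted coordinates, this sends each pair $(\xi_i,0)$ to

$$
\bigl(\xi_i+O(s),\ s\,e_i(\xi_i)+O(s^2)\bigr),
$$

with the remainders bounded in $C^1$ on compact intervals. For small $s$, the register value $z(\xi)$ is therefore injective on $\pi(\mathcal C)$ and close to its true value.

Assumption 2 gives $f_l''(X_l^*)\ne0$, so $q$ is injective on $Z=z(\pi(\mathcal C))$. The function $q$ does not depend on time. Every continuous function of the initial $\xi$ is now a continuous function of $z\in Z$, and Lemma 5 applies at any time. Denote the new first $d$ coordinates by $\xi^0=\xi+O(s)$.

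*Step 2: follow the envelope.* Let $h=T/K$, $t_k=kh$ and $\nu_k=\theta(t_{k+1})-\theta(t_k)$. Given $\xi^k$, put $\rho_k=r_{t_k}(\xi^k)$ and $\sigma_k=\sigma(t_k,\rho_k,\nu_k)$.

If $\nu_k=0$, let $\xi^{k+1}=\xi^k$. Otherwise let $\zeta$ attain $\sigma_k$. By strict convexity it is unique, depends continuously on $\rho_k$, and satisfies $Q=1$. Its last $n-d$ entries vanish, because setting them to zero preserves feasibility and the objective. Let $\xi^{k+1}$ be the first $d$ entries of $X^*(t_k)+\rho_k\zeta$. Then $r_{t_k}(\xi^{k+1})=\rho_k$, so Lemma 5 replaces $\xi^k$ by $\xi^{k+1}$ at time $t_k$.

The difference $V_{t_{k+1}}-V_{t_k}$ is affine with gradient $-\nu_k$. Hence

$$
\rho_{k+1}^2=\rho_k^2+2\rho_k\sigma_k+2V_{t_{k+1}}(X^*(t_k)).
$$

By Taylor's formula and Lemma 2, the last term equals

$$
\sigma(t_k,0,\nu_k)^2+O(h^3)=\sigma_k^2+O\bigl(h^2(\rho_k+h)\bigr).
$$

Take square roots, treating $\rho_k\ge h$ and $\rho_k<h$ separately. This gives

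$$
\rho_{k+1}=\rho_k+\sigma_k+O(h^{3/2})=\rho_k+h\,\sigma(t_k,\rho_k,\dot\theta(t_k))+o(h),
$$

uniformly for bounded $\rho_k\ge0$. This is a consistent Euler scheme for (5). Therefore $\rho_K\to\rho(T;r_0(\xi))$ uniformly on $\pi(\mathcal C)$ as $s,h\to0$.

*Step 3: write the output.* At time $T$, use Lemma 5 to replace $\xi^K$ by $\operatorname{tr}_T(G(\xi),\rho_K)$, and then reset the registers. By (i) and continuity of truncation, the output converges uniformly to $G(\xi)$ as $s,h\to0$. Fix $s$ and $h$ small enough.

*Step 4: choose the regressor.* Approximate the stages by products, from the last to the first. Each stage ends with $X_n=X_n^*$, so we may end each product with $B_{\mathbf 1_n}$. This reset does not depend on time. To the last product we may also append the normals $\mathbf 1_n+\epsilon\mathbf 1_i$, $i<n$. For small $\epsilon$ they change the result arbitrarily little, and they give the spanning property.

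Let the regressor run through the normals of stage $k$ during a short window at $t_k$, and equal $\mathbf 1_n^\top$ between windows. The last window ends at $T$. By Lemma 1, for every $\eta>0$ the flow converges as $\kappa\to\infty$ to $\iota\circ\Psi\circ N^\top$. Here $\Psi$ is the chosen composition, with its time-dependent projections evaluated at slightly shifted times. These depend continuously on time, so short enough windows give (iii). ∎

The number of spare unknowns has to grow linearly with $d$. A related topological obstruction for narrow feedforward networks appears in [15].

**Proposition 1 (Spare unknowns are necessary).** If $\theta$ is constant and $d\le n<3d/2$, then some continuous $G$ satisfies (i) but not (iii).

*Proof.* Shift $X^*$ to $0$ and put $j=\lfloor(d-1)/2\rfloor$, so that $n\le d+j$. By Whitney's theorem, $\mathbb{RP}^j$ immerses in $\mathbb R^d$. This gives an immersion $g:S^j\to\mathbb R^d$ with $g(-\omega)=g(\omega)$. Its normal bundle is stably trivial and has rank greater than $j$, so it is trivial. Thus $g$ extends to a local diffeomorphism $G$ near a round copy of $S^j$ in $\mathbb R^d$.

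Place that sphere away from $0$, scale $G$ down, and cut it off outside a small neighbourhood. Then $G$ satisfies (i). For small $\epsilon\in(0,1)$, local inversion gives a continuous $p(\omega,u)$, for $|u|\le\epsilon$, with

$$
G(p(\omega,u))=g(\omega)+u,\qquad p(\omega,u)\ne p(-\omega,-u).
$$

Each $B_w$ is a limit of the injective maps $(1-\mu)\,\mathrm{id}+\mu B_w$ as $\mu\uparrow1$. So (iii) and Lemma 1 would give a continuous injection $F$ into $\mathbb R^n$ that is within $\epsilon/4$ of $(G,0)$ on the range of $p$. The map

$$
\Theta(\omega,u)=F(p(\omega,u))-F(p(-\omega,-u))
$$

is odd, never zero, and within $\epsilon/2$ of $(2u,0)$.

Write points of $S^{d+j}$ as $(\sqrt{1-|u|^2}\,\omega,u)$. Use $\Theta$ for $|u|\le\epsilon/2$, use $(2u,0)$ for $|u|\ge\epsilon$, and interpolate linearly in $|u|$ between them. This is a nowhere vanishing odd continuous map $S^{d+j}\to\mathbb R^n$, contrary to the Borsuk–Ulam theorem. ∎

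## IV. Consequences for Stability and Tuning

### A. Constant parameters

For constant $\theta$, condition (i) reads $r\circ G\le r$. The gain then only rescales time, so Theorem 2 applies at any fixed gain if the horizon may be lengthened.

**Corollary 1 (No incremental Lyapunov function).** Let $\theta$ be constant and satisfy Assumptions 1 and 2, and fix $\kappa,\eta>0$. Suppose that a continuous function $U(x,x')$ is nonincreasing along every pair of solutions sharing a piecewise constant scalar regressor. Then $U(\hat\iota(\xi),\hat\iota(\xi'))$ is a nondecreasing function of $r(\xi)$ and $r(\xi')$ alone. In particular, $U$ is not a metric.

*Proof.* Let $\xi\ne\xi'$, $r(\xi_+)\le r(\xi)$ and $r(\xi_+')\le r(\xi')$. Take a continuous $G_0$ sending $\xi$ to $\xi_+$ and $\xi'$ to $\xi_+'$. The map $G=\operatorname{tr}(G_0(\cdot),r(\cdot))$ does the same and satisfies (i). Theorem 2 gives

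$$
U(\hat\iota(\xi_+),\hat\iota(\xi_+'))\le U(\hat\iota(\xi),\hat\iota(\xi')).
$$

The case $\xi=\xi'$ follows by moving $\xi'$ slightly outwards and passing to the limit. For a metric, taking $\xi=\xi'$ at a high level would make the distance vanish on distinct points. ∎

### B. Periodic drift

**Corollary 2 (Arbitrary period maps).** Let $\theta$ be $C^1$, periodic and nonconstant, and let it satisfy Assumptions 1 and 2.

(a) Every bounded continuous $G$ satisfies (iii), provided that $T$ is a multiple of the period and $\int_0^T|\dot\theta|\,dt\ge\sup r_0\circ G$.

(b) Fix distinct values $c_1,\dots,c_M\in J_1$ and $\tau>0$. There are a multiple $T$ of the period and a persistently exciting $T$-periodic scalar regressor with the following property. For each $\eta>0$ and all large $\kappa$, every sequence $(j_k)_{k\ge0}$ in $\{1,\dots,M\}$ is followed by some solution:

$$
|y_1(kT)-c_{j_k}|<\tau\qquad\text{for all }k\ge0 .
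$$

These solutions stay in a compact set independent of $\kappa$.

*Proof.* Lemma 2 gives $\rho(T;\rho_0)\ge\int_0^T|\dot\theta|\,dt$, and $r_T=r_0$. This proves (a).

For (b), choose disjoint compact intervals $I_j$ around $\phi_1(c_j)$ on which $|f_1-c_j|<\tau/2$. Let all of them lie in $(-L+1,L-1)$. Choose a continuous $G_1:\mathbb R\to[-L,L]$ equal to $-L$ at each left endpoint and to $L$ at each right endpoint. Put $G(\xi)=(G_1(\xi_1),0,\dots,0)$.

Let $\mathcal C$ be the closed unit neighbourhood of the arc $\Gamma=\hat\iota([-L,L]\times\{0\})$. Apply (a) with a tolerance small enough that

- $\Phi(\mathcal C)\subset\mathcal C$;
- $|X_1\circ\Phi-G_1\circ X_1|<1$ on $\mathcal C$;
- $|y_1-f_1(X_1)|<\tau/2$ on $\Phi(\mathcal C)$.

Extend the regressor periodically. Its values span $\mathbb R^n$, so it is persistently exciting.

Say that a path in $\mathcal C$ *crosses* $I_j$ if its $X_1$-coordinate stays in $I_j$ and joins the two endpoints. The image of such a path under $\Phi$ has a subpath crossing any chosen $I_{j'}$. Starting from the part of $\Gamma$ over $I_{j_0}$, we obtain nested compact subarcs that follow longer and longer parts of the sequence. A point in their intersection gives the solution. Compactness between the times $kT$ follows from (4). ∎

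**Remark 2 (Effect on tuning).** The values $c_j$ in (b) may be anywhere in $J_1$, and the drift may be arbitrarily small and slow. The regressor is fixed before the gains are chosen. For these data, neither a large $\beta$ nor any fixed choice of $\eta$ with it makes the worst-case ultimate error small or the steady response unique.

## V. Conclusions and Future Work

For exact data and unrestricted regressors, the envelope (5) holds at every gain. Under Assumption 2 it cannot be improved, either for one trajectory or jointly for a continuous family of trajectories. Any stronger guarantee of this kind must restrict the measurements themselves, since slack neurons for parameter bounds do not supply one.

*Limitations.* The converse needs spare constant parameters and does not cover constraints that couple different parameters. The approximation is in the uniform norm. The excitation level of the regressor, its number of switches and the required gain depend on the target map and the tolerance, and we do not quantify them. The regressors have jumps. These can be smoothed at any fixed gain, but we give no bound on the resulting derivatives.

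*Future work.* The least number of unknowns for which Theorem 2 holds lies between $3d/2$ and $2d+4$. It also remains to determine which maps can occur when the excitation level and switching rate are prescribed.
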